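# Star Trees and the Memory Cost of Fast Rates Under Massart Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Massart noise, the star number and infinite star trees separate the rate $1/n$ from the rate $\log(n)/n$ (Avital et al., 2026). The learners in that work keep a constant fraction of their sample. We ask how far this can be reduced, for a fixed noise bound $\beta\in(0,1/2)$ and one-pass learners that store $M\le n$ examples. If the star number is finite, or in the universal setting if there is no infinite star tree, the rate $1/n$ is attainable with polylogarithmic memory. Otherwise no learner improves on $(nM)^{-1/2}$ by a polynomial factor. Our main lower bound shows that the loss can be much larger. For every $d$ we give a class of VC dimension at most $d$ whose minimax excess error, for $\log^3 n\le M\le n$, is
$$\min\{1/M,\ (nM)^{-1/(d+1)}\}$$
up to a factor $n^{o(1)}$. Without noise, $d$ stored examples give error $d/n$. The union of these classes has optimal universal rate $\log(n)/n$, yet admits no polynomial universal rate with memory $n^{o(1)}$.

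## 1. Introduction

Measured in samples, Massart noise is inexpensive. Avital et al. (2026) showed that transductive empirical risk minimization (TERM) learns a partial concept class of finite VC dimension at rate $\log(n)/n$, and at rate $1/n$ if the star number is finite. They also showed that the same two rates are the intermediate universal rates, with infinite star trees deciding between them. In both frameworks, these rates are within a logarithm of the realizable rate.

These rates are optimal, but the learners behind them hold on to a linear number of examples. Without noise this is unnecessary, since boosting by filtering needs space only polylogarithmic in the inverse error (Schapire, 1990). One might hope for the same improvement under Massart noise. We show that it is possible exactly when the logarithm is absent. We make three contributions.

1. We prove a memory–sample lower bound, with the optimal exponent, for identifying one of polynomially many small sets whose pairwise intersections are small.
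2. We show that a partial concept class can be learned at a near-linear rate with polylogarithmic memory if and only if its star number is finite. For explicit VC classes we find the entire trade-off, up to $n^{o(1)}$.
3. We prove the corresponding statements for universal rates. Under a memory limit, the $\log(n)/n$ category splits into classes with different polynomial rates.

The first item contains the main new argument. For sets of measure $1/q$, about $q$ stored examples identify the target. We show that with $q^{1-\delta}$ bits, no algorithm does substantially better than testing the candidates one group at a time.

### 1.1. Background and Preliminaries

We fix $\beta\in(0,1/2)$, known to the learner, and write $\gamma=1-2\beta$. Constants may depend on $\beta$. Total classes are denoted by $\mathcal H$, and partial classes by $H\subseteq\{0,1,\star\}^{\mathcal X}$. The set $H[x_1,\dots,x_m]$ consists of the labelings of $x_1,\dots,x_m$ by concepts that are defined on all these points.

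**Definition 1** (Massart noise). Let $P$ have Bayes classifier $h^\star$, with $\mathbf P[Y\ne h^\star(X)\mid X]\le\beta$ almost surely. It is *strongly $\beta$-bounded* for $\mathcal H$ if $\inf_{h\in\mathcal H}\mathbf P[h(X)\neq h^\star(X)]=0$. It is *weakly $\beta$-bounded* for $H$ if, for every $m$, the labeling by $h^\star$ of i.i.d. points $X_1,\dots,X_m$ almost surely lies in $H[X_1,\dots,X_m]$.

The strong condition implies the weak one. We use the former for total classes and the latter for partial classes. The excess error $e(f)=er_P(f)-er_P(h^\star)$ satisfies
$$\gamma\,\mathbf P[f(X)\ne h^\star(X)]\le e(f)\le \mathbf P[f(X)\ne h^\star(X)].\tag{1}$$
We put $\mathcal E(n,P)=\mathbb E[e(\hat h_n)]$. A learner has *universal rate* $R$ if every $\beta$-bounded $P$ has constants $C,c>0$ with $\mathcal E(n,P)\le CR(cn)$ for all $n$.

**Stars and Trees** For a labeled tuple $z$, let $z^{\oplus i}$ be $z$ with its $i$-th label flipped. The *star number* of $H$ is the supremum of all $k$ such that $H$ realizes $z,z^{\oplus1},\dots,z^{\oplus k}$ for some labeling $z$ of $k$ distinct points. It is at least the VC dimension.

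In a *star tree*, a node at depth $k\ge0$ carries a labeled tuple $z$ of length $k+2$, and its outgoing edges carry the tuples $z^{\oplus i}$. In a *VCL tree*, a node at depth $k$ carries $k+1$ points, and its edges carry all their labelings. A *Littlestone tree* is defined likewise, with one point per node. In each case, every finite path from the root must agree with some concept.

**Definition 2** (Memory). A learner *with memory $M$* reads $n$ examples once, in order, and maintains $M$ words. After each example, every word holds an integer in $\{0,\dots,n\}$, the current example, or an example that was already in memory. The updates and the final classifier may depend arbitrarily on the memory, on $n$, on the time and on a free random string.

**Measurability** For partial classes, we assume that the realizable labeled sequences of each length form a universally measurable set. For universal rates, $\mathcal X$ is Polish and $\mathcal H$ is image admissible Suslin, as in Avital et al. (2026). Our examples are countable.

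### 1.2. Related Work

**Massart Noise and Universal Learning** The logarithmic cost of bounded noise goes back to Massart & Nédélec (2006), and the star number to Hanneke & Yang (2015). Universal rates were introduced by Bousquet et al. (2021), and star trees by Hanneke et al. (2024). We quote the following from Avital et al. (2026, Theorem 3). A class with an infinite Littlestone tree and no infinite star tree has optimal universal rate $1/n$. A class with an infinite star tree and no infinite VCL tree has optimal universal rate $\log(n)/n$.

**Memory Lower Bounds** Two lines of work are closest to ours. Shamir (2014) and Dagan & Shamir (2018) use information arguments to bound the product of memory and sample size. Our bound for stars is a sparse version of Shamir's hide-and-seek bound. For our harder classes, a bound on this product that holds at every memory size cannot exceed $q^{2+o(1)}$, because storing $q^{1+o(1)}$ examples suffices.

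The second line begins with Raz (2016; 2017) and Garg et al. (2018). Garg et al. (2021) extended it to noisy labels, and the dependence on the noise was recently sharpened (arXiv:2612.49123). At a fixed noise rate, these results require memory of order at most $\log|\mathcal X|\cdot\log|\mathcal H|$. That is $O(\log^2q)$ on our instances, whereas our bound applies up to $q^{1-\delta}$ bits. From this line we borrow the device of stopping a run once its target becomes too likely. The mass that a state gives to a fixed set of targets, which we track, is also used for noisy one-pass learning in arXiv:2612.50783.

**Learning in Small Space** Charging one unit per example follows Kane et al. (2019). Our upper bounds combine TERM with filtering by disagreement (Cohn et al., 1994; Hanneke & Yang, 2015). Hopkins et al. (2021) used predictors that may abstain to save memory in active learning. The enumeration of labelings in our universal learner follows Hanneke & Moran (2026) and Avital et al. (2026).

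## 2. Main Results

**A Lower Bound for Sparse Targets** All our lower bounds come from one identification problem.

**Definition 3.** A *$(q,N)$-system* is a finite set $\Omega$, with uniform distribution $\mu$, and functions $h_1,\dots,h_N:\Omega\to\{0,1\}$ such that
$$\mu(h_a=1)=1/q,\qquad \mu(h_a=h_b=1)\le1/q^2\quad(a\ne b).$$
Under $P_a$, the point $X$ has law $\mu$, and $Y$ is $h_a(X)$ flipped independently with probability $\beta$.

**Theorem 1.** *Fix $\delta\in(0,1)$ and $A\ge1$, and let $q$ be sufficiently large. Take a $(q,N)$-system with $q\le N\le q^A$ and a uniformly random $a\in[N]$. Suppose a one-pass algorithm with at most $2^B$ states at each time reads $n$ examples from $P_a$. If*
$$1\le B\le q^{1-\delta}\qquad\text{and}\qquad nB\le Nq^{1-\delta},$$
*then it outputs $a$ with probability at most $1/2$.*

For comparison, one can test a candidate $b$ by counting the labels on $\{h_b=1\}$ among $O(q\log N)$ examples. Running as many tests in parallel as memory allows uses $Nq/B$ examples, up to logarithms. Storing $O(q\log N)$ examples allows all the tests at once.

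**Partial Concept Classes** The star number decides whether small memory suffices for a fast rate.

**Theorem 2.** *Let $H$ be a partial concept class.*

1. *Suppose its star number is at most $s$, where $s\geq1$. For some $m=O(s^2\gamma^{-2}\log(2s/\gamma))$ and every $n\ge2$, a learner with memory $O(m\log^2n)$ has $\mathcal E(n,P)\le11m/n$ for all $\beta$-bounded $P$.*
2. *Suppose its star number is infinite, and fix $\delta>0$. For all large $n$ and all $1\le M\le n$, every learner with memory $M$ has $\mathcal E(n,P)\ge n^{-\delta}(nM)^{-1/2}$ for some $\beta$-bounded $P$.*

With polylogarithmic memory, an infinite star number therefore leaves no polynomial advantage over the agnostic rate $n^{-1/2}$.

**An Exact Trade-off** Fix $d\ge1$. An *address* is a finite, possibly empty, sequence $\sigma=((q_1,a_1),\dots,(q_k,a_k))$ with $q_i$ prime and $a_i\in\mathbb F_{q_i}^d$. The instance space has one *block*, a copy of $\mathbb F_q^d\times\mathbb F_q$, for each pair $(\sigma,q)$ of an address and a prime.

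For $i\le k$, the concept $h_\sigma$ labels the point $(u,v)$ of the block $(\sigma_{<i},q_i)$ by $\mathbb 1_{\{\langle a_i,u\rangle=v\}}$. It is zero elsewhere. Let $\mathcal H_d$ be the class of all $h_\sigma$. Let $\mathcal H_\infty$ be the union of the classes $\mathcal H_d$, placed on disjoint domains and extended by zero. Put
$$R_d(n,M)=\min\{1/M,\ (nM)^{-1/(d+1)}\}.$$

**Theorem 3.** *The class $\mathcal H_d$ has VC dimension at most $d$. On realizable distributions, a learner with memory $d$ has expected error at most $d/(n+1)$. For every $\delta>0$ and all large $n$:*

1. *If $1\le M\le n$, every learner with memory $M$ has $\mathcal E(n,P)\ge n^{-\delta}R_d(n,M)$ for some $\beta$-bounded $P$.*
2. *If $\log^3n\le M\le n$, some learner with memory $M$ has $\mathcal E(n,P)\le n^{\delta}R_d(n,M)$ for all $\beta$-bounded $P$.*

For $M\ge n^{1/d}$ we have $R_d=1/M$. In this range it is optimal, up to $n^{o(1)}$, to keep the first $M$ examples and ignore the rest.

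**Universal Rates** The lower bounds persist when the distribution is fixed and $n$ grows.

**Theorem 4.** *If $\mathcal H$ has no infinite star tree, a learner with memory $O(\log^{10}n)$ has universal rate $1/n$. Conversely, fix $\delta>0$ and a learner with memory $1\le M(n)\le n$. In each case below, some $\beta$-bounded $P$ satisfies the inequality for infinitely many $n$.*

1. *If $\mathcal H$ has an infinite star tree: $\mathcal E(n,P)\ge n^{-\delta}(nM(n))^{-1/2}$.*
2. *If $\mathcal H=\mathcal H_d$: $\mathcal E(n,P)\ge n^{-\delta}R_d(n,M(n))$.*
3. *If $\mathcal H=\mathcal H_\infty$: $\mathcal E(n,P)\ge n^{-\delta}/M(n)$.*

**Corollary 5.** *For $\theta\in(0,1]$, define the exponent of a class as the supremum of all $\alpha$ such that a learner with memory $\lceil n^\theta\rceil$ has universal rate $n^{-\alpha}$. Then:*

| Class | Optimal rate, unlimited memory | Exponent |
|---|---|---|
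| Infinite Littlestone tree, no infinite star tree | $1/n$ | $1$ |
| Infinite star tree, no infinite VCL tree | $\log(n)/n$ | in $[\theta,(1+\theta)/2]$ |
| $\mathcal H_d$ | $\log(n)/n$ | $\max\{\theta,(1+\theta)/(d+1)\}$ |
| $\mathcal H_\infty$ | $\log(n)/n$ | $\theta$ |

Thus $\mathcal H_1$ and $\mathcal H_\infty$ attain the two ends of the interval. By Theorem 4, $\mathcal H_\infty$ has no polynomial universal rate with memory $n^{o(1)}$.

## 3. The Lower Bound for Sparse Targets

We outline the proof of Theorem 1, which is given in Appendix A. Run the algorithm on a stream whose labels are independent of the points, and follow the likelihood ratio that each target assigns to the current state. The aim is to show that only about $B/q$ targets per step cross a large constant threshold. It suffices to show that, in a window of length $\tau\ge q$, the ratio grows by a large constant factor for at most about $B\tau/q$ targets. We apply this at finitely many time scales, with a different threshold at each.

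Suppose a larger set $G$ of targets grows in this way. Call a point *heavy* if many members of $G$ label it $1$. The other points change the total ratio of $G$ in small, centered steps, and conditioning on a state of $B$ bits biases their sum very little.

Heavy points are the difficulty. A single one can multiply the total by a constant, and the algorithm has room to store it. We absorb these points into weights that are defined *backwards* in time. Such weights are compatible with the merging of states, because future examples are independent of past ones.

The weights stay bounded except on targets that label many heavy sample points by $1$. An incidence bound, valid for all small subsets of a random sample at once, shows that there are few such targets. Its proof encodes a dense configuration by a small part of it, in the spirit of the container method (Balogh et al., 2015).

## 4. Universal Rates

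For the lower bounds, we stack hard instances along a branch of a tree, with rapidly decreasing masses (Appendix B). For the upper bound, we first make TERM abstain unless one label wins by a margin. With a finite star number, a small sample then gives a reliable prediction on most of the space, and we repeat on the part that remains (Appendix C). Pattern avoidance supplies the partial classes to which this is applied (Appendix D).

**Proof of Corollary 5:** The classes $\mathcal H_d$ and $\mathcal H_\infty$ have infinite star trees. Indeed, in a block $(\sigma,q)$, each extension of $\sigma$ by a pair $(q,a)$ labels exactly one of the $q$ points $((1,0,\dots,0),v)$ by $1$. Every $v$ occurs, and the construction can be continued from the extended address.

None of these classes has an infinite VCL tree. Below the root edge labeled $1$, only concepts of a single $\mathcal H_d$ remain, and they cannot shatter $d+1$ points.

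The middle column now follows from the theorem quoted in Section 1.2. Applying its learner to the first $\lceil n^\theta\rceil$ examples gives exponent at least $\theta$. The other bounds are Theorems 3 and 4. $\square$

## 5. Conclusion

The logarithmic gap between the two intermediate rates under Massart noise becomes a polynomial gap when memory is polynomially smaller than the sample. Our lower bounds concern one pass and are asymptotic, with very large constants. We do not know whether they extend to several passes, or whether $R_d$ is attainable, up to $n^{o(1)}$, for every class of VC dimension $d$. It would also be interesting to read the exponent of a general class from a combinatorial structure.

## Impact Statement

This work is mathematical. It describes limits on learning from noisy data streams, and we foresee no direct societal effects.

## A. Proof of Theorem 1

Put $\varepsilon=\delta/4$. Constants depend only on $\beta,\delta,A$, and $q$ is large in terms of them. Note that $n\le q^{A+1}$. We say that $x$ *hits* $a$ if $h_a(x)=1$. By Definition 3, all coefficients $c_a\ge0$ satisfy
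$$\mathbb E\Big(\sum_a c_a\big(h_a(X)-1/q\big)\Big)^2\le\frac1q\sum_ac_a^2.\tag{2}$$

### A.1. An Incidence Bound

**Lemma 6.** *There is a constant $r$ with the following property. Let $X_1,\dots,X_\tau$ be i.i.d. from $\mu$, where $\tau\le q^{A+1}$. For $S\subseteq[\tau]$, let $\mathcal R_k(S)$ be the set of targets hit by $X_t$ for at least $k$ indices $t\in S$. Each of the following holds with probability at least $1-q^{-A-3}$.*

*(a) If $\tau\le q^{1-\varepsilon}$, then $\mathcal R_r([\tau])=\emptyset$.*

*(b) Given $D\ge\max\{1,q^{\varepsilon-1}\tau\}$, every $S$ with $|S|\le q^{1-\varepsilon}$ has $|\mathcal R_r(S)|\le D|S|$.*

**Proof:** Set $m=\lceil64(A+3)/\varepsilon\rceil$, $I=\lceil2A/\varepsilon\rceil$, $k_i=m(2m)^i$ and $r=k_I$. Part (a) fails with probability at most $N(\tau/q)^r\le q^{A-\varepsilon r}\le q^{-A-3}$.

For (b), let $\phi(k)$ be the maximum of $|\mathcal R_k(S)|/|S|$ over nonempty $S$ of size at most $q^{1-\varepsilon}$. This function is nonincreasing and at most $q^A$. Suppose (b) fails, so that $\phi(r)>D\ge1$. Then some $i\in[I]$ satisfies
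$$\phi(k_{i-1})\le q^{\varepsilon/2}\phi(k_i).$$
Write $\phi=\phi(k_i)>D$. Let $S$ attain this maximum, and put $s=|S|\ge k_i$. For every $t\in S$, the point $X_t$ hits at least $\phi$ members of $\mathcal R_{k_i}(S)$, since otherwise deleting $t$ would increase the ratio.

*A small witness.* Form $S'$ by keeping each index of $S$ independently with probability $1/m$, and put $\mathcal L=\mathcal R_{k_{i-1}}(S')$. By Chernoff's bound, each member of $\mathcal R_{k_i}(S)$ is missing from $\mathcal L$ with probability at most $e^{-k_{i-1}/4}\le1/16$.

By Markov's inequality, a given $X_t$ with $t\in S$ hits fewer than $\phi/2$ members of $\mathcal L$ with probability at most $1/8$. This happens for more than half of $S$ with probability at most $1/4$. Also, $|S'|>2s/m$ with probability at most $1/2$. Fix an $S'$ for which neither of these last two events occurs.

Since $|\mathcal L|\le|\mathcal R_{k_{i-1}}(S)|\le sq^{\varepsilon/2}\phi$, we have
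$$\phi\ge\kappa:=\max\{D,\ |\mathcal L|/(sq^{\varepsilon/2})\}.$$
So the failure of (b) yields a triple $(i,s,S')$, with $m\le s\le q^{1-\varepsilon}$ and $|S'|\le2s/m\le s/4$, such that

$(*)$ for at least $s/4$ indices $t\notin S'$, the point $X_t$ hits at least $\kappa/2$ members of $\mathcal L$.

*A union bound.* Now fix any triple in this range and condition on $(X_t)_{t\in S'}$. This determines $\mathcal L$ and $\kappa$. The number of members of $\mathcal L$ hit by a fresh point has mean $|\mathcal L|/q\le q^{-\varepsilon/2}\kappa\le\kappa/4$. By (2), its variance is at most $|\mathcal L|/q$. By Chebyshev's inequality, it reaches $\kappa/2$ with probability at most
$$\frac{16|\mathcal L|}{q\kappa^2}\le\frac{16sq^{\varepsilon/2}}{qD}\le\frac{16sq^{-\varepsilon/2}}{\tau}.$$
By Chernoff's bound, $(*)$ has probability at most $(64e\,q^{-\varepsilon/2})^{s/4}\le q^{-\varepsilon s/16}$. For given $s$, there are at most $(\tau+1)^{2s/m}\le q^{\varepsilon s/32}$ sets $S'$. Hence (b) fails with probability at most
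$$I\sum_{s\ge m}q^{-\varepsilon s/32}\le2Iq^{-2(A+3)}\le q^{-A-3}.\qquad\square$$

### A.2. Stopped Likelihood Ratios

By fixing its random string, we may assume that the algorithm is deterministic. Let $V_t$ be its state after reading $Z_1,\dots,Z_t$, where $Z_i=(X_i,Y_i)$.

Under the *null law* $Q$, the point $X$ has law $\mu$, and $Y$ is independent of it with mean $\bar\beta=\beta+\gamma/q\in[\beta,1/2]$. From now on, $\mathbb E$ refers to an i.i.d. stream from $Q$. The density of $P_a$ with respect to $Q$ is
$$L_a(x,y)=1+\psi(y)\big(h_a(x)-1/q\big),\qquad\psi(1)=\frac{\gamma}{\bar\beta},\quad\psi(0)=-\frac{\gamma}{1-\bar\beta}.$$
With $\Lambda=1/\beta$, we have $\mathbb E\psi(Y)=0$, $|\psi|\le\Lambda$ and $L_a\le\Lambda$. If $x$ does not hit $a$, then $L_a(x,y)\le1+2/q$. Put $W=2\Lambda^r$. It follows that
$$\prod_{i\in S}L_a(Z_i)\le W\quad\text{whenever }|S|\le q^{1-\varepsilon}\text{ and }a\notin\mathcal R_r(S).\tag{3}$$

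Define time scales by $\tau_0=1$, $\tau_1=\lfloor q^{1-\varepsilon}\rfloor$ and $\tau_{j+1}=\lceil q^\varepsilon\rceil\tau_j$ for $j\ge1$. Let $\ell$ be the least index with $\tau_\ell>n$. It is bounded by a constant. The *level* of $t\in[n]$ is the largest $j$ such that $\tau_j$ divides $t$. The threshold at level $j$ is $U_j=(2W)^{\ell-j}$.

We define sets $G_t(v)$ of targets recursively, for states with $Q(V_t=v)>0$. A run with target $a$ *stops* at the first $t$ with $a\in G_t(V_t)$. Put $\rho_0=1$, and for $t$ of level $j$ put
$$\tilde\rho_t(v,a)=\frac{P_a(V_t=v,\text{ no stop before }t)}{Q(V_t=v)},\qquad G_t(v)=\{a:\tilde\rho_t(v,a)>U_j\},$$
$$\rho_t(v,a)=\tilde\rho_t(v,a)\,\mathbb 1_{\{a\notin G_t(v)\}}.$$
Summing over the previous state and the current example gives
$$\tilde\rho_t(V_t,a)=\mathbb E\big[\rho_{t-1}(V_{t-1},a)L_a(Z_t)\mid V_t\big].\tag{4}$$
In particular, $\rho_t\le U_j\le U_0$ and $\tilde\rho_t\le\Lambda U_0$. A successful run either never stops or stops at some time. Hence
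$$\mathbf P[\text{success}]\le\frac{U_0}N+\frac{\Lambda U_0}{N}\sum_{t=1}^n\mathbb E|G_t(V_t)|.\tag{5}$$

### A.3. Backward Weights

Fix a time $t$ of level $j$. Let $t_0\ge0$ be the largest multiple of $\tau_{j+1}$ below $t$, and call $J=\{t_0+1,\dots,t\}$ the *window* of $t$. Then $|J|<\tau_{j+1}$ and $\rho_{t_0}\le U_{j+1}$.

Fix a state $v$, a set $G\subseteq G_t(v)$ and a set $F\subseteq\Omega$. Write $\mathbb E_v$ for expectation given $V_t=v$. For $a\in G$, put $w_t(a)=1$. For $i=t,\dots,t_0+1$, define $w_{i-1}(a)$ as follows.

- If $X_i\notin F$, put $w_{i-1}(a)=w_i(a)$.
- If $X_i\in F$, put $w_{i-1}(a)=w_i(a)L_a(Z_i)$, unless this exceeds $W$. In that case put $w_{i-1}(a)=0$, and say that $a$ is *dropped*.

All weights lie in $[0,W]$, and each target is dropped at most once. Let $\mathrm{Drop}$ be the number of dropped targets. Put $C_0=\Lambda WU_0$ and
$$\Delta_i=\mathbb 1_{\{X_i\notin F\}}\,\psi(Y_i)\sum_{a\in G}w_i(a)\rho_{i-1}(V_{i-1},a)\big(h_a(X_i)-1/q\big).$$

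**Lemma 7.** $|G|\le C_0\,\mathbb E_v[\mathrm{Drop}]+\mathbb E_v\sum_{i\in J}\Delta_i$.

**Proof:** The variable $w_i(a)\mathbb 1_{\{V_t=v\}}$ is a function of $V_i$ and $Z_{i+1},\dots,Z_t$. These examples are independent of $Z_1,\dots,Z_i$. Thus (4) gives
$$\mathbb E_v\sum_{a\in G}w_i(a)\tilde\rho_i(V_i,a)=\mathbb E_v\sum_{a\in G}w_i(a)\rho_{i-1}(V_{i-1},a)L_a(Z_i).$$
By the definition of the weights, the sum on the right is at most
$$\sum_{a\in G}w_{i-1}(a)\rho_{i-1}(V_{i-1},a)+\Delta_i+C_0\cdot\#\{a\text{ dropped at step }i\}.$$
Iterate from $i=t$ down to $t_0+1$, using $\rho\le\tilde\rho$. The initial quantity is at least $U_j|G|$, and the final weighted sum is at most $WU_{j+1}|G|$. The claim follows because $U_j-WU_{j+1}=WU_{j+1}\ge1$. $\square$

### A.4. Counting Stopped Targets

Put $B'=B+(A+2)\log q$. For a time $t$ of level $j\ge1$, put
$$D=q^{\varepsilon-1}\tau_{j+1}\ge1,\qquad K=\lceil q^\varepsilon DB'\rceil.$$
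Let $\mathrm{Bad}$ be the event that the conclusion of Lemma 6 fails for the points in the window of $t$. We use part (a) at level $0$, and part (b), with this $D$, at higher levels.

Call $v$ *typical* at time $t$ if $Q(V_t=v)\ge e^{-B'}$ and $Q(\mathrm{Bad}\mid V_t=v)\le1/q$. The state $V_t$ is atypical with probability at most
$$2^Be^{-B'}+q\cdot q^{-A-3}\le2q^{-A-2}.\tag{6}$$
For typical $v$ and any bounded variable $\Xi$, Jensen's inequality gives
$$\mathbb E_v\Xi\le B'+\log\mathbb Ee^\Xi.\tag{7}$$

**Lemma 8.** *Let $v$ be typical at time $t$. At level $0$, the set $G_t(v)$ is empty. At higher levels, $|G_t(v)|<K$.*

**Proof:** At level $0$, suppose $a\in G_t(v)$. Take $G=\{a\}$ and $F=\Omega$. Then all $\Delta_i$ vanish, and (3) gives $\mathrm{Drop}\le\mathbb 1_{\mathrm{Bad}}$. Lemma 7 yields $1\le C_0/q$, which is false.

At level $j\ge1$, suppose $G\subseteq G_t(v)$ has size $K$. Let $F$ consist of the points that hit more than $D$ members of $G$. Since $B\le q^{1-4\varepsilon}$, we have
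$$K/D\le2q^\varepsilon B'\le q^{1-\varepsilon},\qquad\frac{|J|K}{qD^2}\le2B'.$$
A random point hits $K/q\le D/2$ members of $G$ on average. By (2) and Chebyshev's inequality, $\mu(F)\le4K/(qD^2)\le1/2$.

*Dropped targets.* Let $S=\{i\in J:X_i\in F\}$. Its size is binomial with mean at most $8B'$, so $\mathbb Ee^{|S|}\le e^{14B'}$. By (7), $\mathbb E_v|S|\le15B'$.

If $|S|\le q^{1-\varepsilon}$ and $\mathrm{Bad}$ does not occur, then (3) gives $\mathrm{Drop}\le|\mathcal R_r(S)|\le D|S|$. If $|S|>q^{1-\varepsilon}$, then $\mathrm{Drop}\le K\le D|S|$ as well. Hence
$$\mathbb E_v[\mathrm{Drop}]\le15DB'+K/q.$$

*The remaining steps.* Work under $Q$, without conditioning on $V_t$. Condition on $Z_1,\dots,Z_{t_0}$, on $S$ and on $(Z_i)_{i\in S}$. This fixes all the weights. The other examples of the window are i.i.d. from $Q(\cdot\mid X\notin F)$, and their labels are still independent of their points.

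Thus the $\Delta_i$ are martingale differences, and $|\Delta_i|\le C_0D$. By (2) and $\mu(F)\le1/2$, their conditional variances are at most $2C_0^2K/q$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$\mathbb E\exp\Big(\frac1{C_0D}\sum_{i\in J}\Delta_i\Big)\le\exp\Big(\frac{2|J|K}{qD^2}\Big)\le e^{4B'}.$$
By (7), $\mathbb E_v\sum_i\Delta_i\le5C_0DB'$.

Lemma 7 now gives $K\le C_0(20DB'+K/q)\le21C_0q^{-\varepsilon}K$. This is false for large $q$. $\square$

At most $n/\tau_j$ times have level $j\ge1$, and
$$\frac{nK}{\tau_jN}=O\Big(\frac{q^{3\varepsilon}nB'}{qN}\Big)=O(q^{-\varepsilon}\log q).$$
The number of levels is bounded. By (5), (6) and Lemma 8, the success probability is
$$O\big(1/N+nq^{-A-2}+q^{-\varepsilon}\log q\big),$$
which tends to zero as $q\to\infty$. This proves Theorem 1. $\square$

## B. Lower Bounds in Theorems 2, 3 and 4

Call a distribution *uniformly noisy* if its label is a function of the point, flipped independently with probability $\beta$.

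**Lemma 9.** *Fix $d\ge1$, $\delta\in(0,1)$, $w\in(0,1]$ and a finitely supported, uniformly noisy $P'$, which is omitted if $w=1$. For all large $n$ and all $1\le M\le n$, there is a prime $q\ge n^{\delta/2}$ with the following property.*

*Take a $(q,q^d)$-system on at most $q^{d+1}$ points outside the support of $P'$, and a labeling $y_0$ of these points. Let $\bar P_a$ be $P_a$ with $Y$ replaced by $Y\oplus y_0(X)$. Then every learner with memory $M$ has a target $a$ with*
$$\mathcal E\big(n,(1-w)P'+w\bar P_a\big)\ge2n^{-\delta}R_d(n,M).$$

**Proof:** Put $T=1/R_d(n,M)\le n$, and choose a prime $q\in[Tn^{\delta/2},2Tn^{\delta/2}]$. Then $q\le n^2$.

Given a stream from $P_a$, add $y_0$ to the labels. Independently replace each example, with probability $1-w$, by a draw from $P'$. Feed the result to the learner. It has at most $2^B$ states, where $B=O(M\log n)$. Since $M\le T$ and $nM\le T^{d+1}$, for large $n$ we have
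$$B\le q^{1-\delta/8},\qquad nB\le q^{d+1-\delta/8}.$$

Output the index $b$ for which $h_b\oplus y_0$ is closest to the learned classifier under $\mu$. By Theorem 1, this is wrong with probability at least $1/2$. Distinct targets are at distance at least $2/q-2/q^2\ge1/q$. So a wrong answer means that the classifier is at distance at least $1/(2q)$ from $h_a\oplus y_0$.

By (1), the excess error averaged over $a$ is at least $w\gamma/(4q)$. This exceeds $2n^{-\delta}/T$ for large $n$. $\square$

**Minimax bounds.** We may assume $\delta<1$. The singletons of a set of $q$ points form a $(q,q)$-system, and $R_1(n,M)=(nM)^{-1/2}$ for $M\le n$. Taking $w=1$, and $y_0$ the center of a star of size $q$, proves Theorem 2(2).

On a block of $\mathcal H_d$, the functions $\mathbb 1_{\{\langle a,u\rangle=v\}}$ form a $(q,q^d)$-system. Indeed, for $a\ne b$, the equations $\langle a-b,u\rangle=0$ and $v=\langle a,u\rangle$ hold together with probability $1/q^2$. This proves Theorem 3(1).

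**Universal bounds.** We treat cases 1 and 2 of Theorem 4 together, with $d=1$ in case 1. Starting from $w_1=1$, we construct finitely supported, uniformly noisy distributions
$$P^{(j)}=(1-w_j)P^{(j-1)}+w_j\bar P_{a_j}$$
and increasing sample sizes $n_j$ such that
$$\mathcal E(n_j,P^{(j)})\ge2\eta_j,\qquad\eta_j=n_j^{-\delta}R_d(n_j,M(n_j)).$$
The Bayes labels of each $P^{(j)}$ will agree with a concept. Given $w_j$, take $n_j$ large, and take $q$ from Lemma 9.

For $\mathcal H_d$, we maintain an address $\sigma$. We apply the lemma to the block $(\sigma,q)$ and append $(q,a_j)$ to $\sigma$.

For a star tree, we maintain a path whose edges include the Bayes labels chosen so far. We extend it to a node with $q\ge3$ points. These points are distinct, because all single flips of their labels are realizable. They lie outside the earlier support, because each takes both labels among the concepts that agree with the path. We apply the lemma with $y_0$ the labeling at this node, and move to the child $a_j$.

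Put $w_{j+1}=\min\{w_j/2,\ \eta_j/(2n_j+2)\}$. Then $P^{(j)}$ converges in total variation to a uniformly noisy $P$, which is at distance at most $2w_{j+1}$ from $P^{(j)}$. The support of $P^{(j)}$ has $P$-mass tending to one, so $P$ is strongly $\beta$-bounded.

All these distributions have Bayes error $\beta$. Comparing the laws of the sample and one test example gives
$$\mathcal E(n_j,P)\ge2\eta_j-2w_{j+1}(n_j+1)\ge\eta_j\quad\text{for every }j.$$

Finally, $R_d(n,M)\ge n^{-1/(d+1)}/M$. Case 3 follows from case 2, applied with $\delta/2$ and $d\ge2/\delta$. $\square$

## C. Upper Bounds in Theorems 2 and 3

### C.1. TERM with Abstention

Given a sample $S=((X_i,Y_i))_{i\le m}$, a point $x$ and a label $y$, consider the labelings in $H[X_1,\dots,X_m,x]$ that give $x$ the label $y$. Let $c(y)$ be their least number of mistakes on $S$, or $\infty$ if there are none. The *margin rule* with parameter $\Gamma$ outputs $y$ if $c(y)+\Gamma<c(1-y)$. If neither label qualifies, it abstains.

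**Lemma 10.** *Let $H$ have star number at most $s$, and let $P$ be weakly $\beta$-bounded. For $\eta\in(0,1)$, put $\Gamma=(s\log(m+2)+\log(1/\eta))/\gamma$. Over an i.i.d. sample and test point $X$, the margin rule outputs $1-h^\star(X)$ with probability at most $\eta$. It abstains with probability at most $\eta+s(4\Gamma/\gamma+1)/(m+1)$.*

**Proof:** Condition on $X_1,\dots,X_m$ and $X_{m+1}=X$. By Sauer's lemma, $H$ realizes at most $(m+2)^s$ labelings $f$ of these points. Almost surely, the labeling by $h^\star$ is one of them.

Let $D_f$ count the indices $i\le m$ at which $f$ and $h^\star$ differ. Let $\Delta_f$ be the number of mistakes of $f$ on $S$ minus that of $h^\star$. This is a sum of $D_f$ independent signs, each with mean at least $\gamma$. Hoeffding's lemma gives $\mathbb Ee^{-\gamma\Delta_f}\le e^{-\gamma^2D_f/2}$. By a union bound, with probability at least $1-\eta$,
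$$\Delta_f\ge\gamma D_f/2-\Gamma\quad\text{for all }f.$$
On this event, the wrong label cannot win by more than $\Gamma$. If the rule abstains, some $f$ with $f(X)\ne h^\star(X)$ has $\Delta_f\le\Gamma$. This $f$ differs from $h^\star$ at no more than $k=4\Gamma/\gamma+1$ of the $m+1$ indices.

Let $\mathcal U\subseteq[m+1]$ be the union of the difference sets of all labelings within distance $k$ of $h^\star$. In a minimal subfamily covering $\mathcal U$, each set has an index that belongs to no other. These indices form a star centered at $h^\star$, so $|\mathcal U|\le sk$. The definition of $\mathcal U$ treats all $m+1$ points symmetrically. Hence $\mathbf P[m+1\in\mathcal U]\le sk/(m+1)$. $\square$

**Proof of Theorem 2(1):** Put $\Gamma_j=(s\log(jm+2)+j\log16)/\gamma$, so that $\Gamma_j\le j\Gamma_1$. Choose $m=O(s^2\gamma^{-2}\log(2s/\gamma))$ with $s(4\Gamma_1/\gamma+1)\le m/16$. By Lemma 10, the margin rule with $jm$ examples and parameter $\Gamma_j$ is wrong with probability at most $16^{-j}$. It abstains with probability at most $1/8$.

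Let $L=\lfloor\log_2n\rfloor$, and run stages $j=L,\dots,1$. Stage $j$ reads $n_j=\lfloor n2^{-j}\rfloor$ examples. It keeps the first $jm$ on which all the rules built so far abstain, and these define a new margin rule. If it finds fewer, it discards them. The final classifier follows the first rule that does not abstain, and outputs $0$ if there is none. The memory is $O(m\log^2n)$.

Condition on the history before stage $j$, and let $p$ be the mass of the current region of abstention. If the stage fills its sample, that sample is i.i.d. from $P$ conditioned on the region. This conditional law is weakly $\beta$-bounded. The possibility that the sample is not filled contributes
$$p\cdot\mathbf P[\mathrm{Bin}(n_j,p)<jm]\le\frac{jm}{n_j+1}\le\frac{4^jm}n$$
to the expected remaining mass. The first inequality holds because its left side is the probability that the last of $n_j+1$ trials succeeds and at most $jm$ succeed in all.

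Let $u_j$ be the expected mass of the region after stage $j$, with $u_{L+1}=1$. We have shown that $u_j\le u_{j+1}/8+4^jm/n$. Downward induction gives $u_j\le2\cdot4^jm/n$. By (1),
$$\mathcal E(n,P)\le u_1+\sum_{j=1}^L16^{-j}u_{j+1}\le11m/n.\qquad\square$$

### C.2. Selection

We use the following standard hold-out bound.

**Lemma 11.** *Let $P$ be $\beta$-bounded. Take finitely many classifiers $f_i$ and weights $\pi_i>0$ with sum at most one. Let $\hat\imath$ minimize the number of mistakes of $f_i$ on $m$ fresh examples plus $(2/\gamma)\log(1/\pi_i)$. Then, for every $i$,*
$$\mathbb E\,e(f_{\hat\imath})\le2e(f_i)+\frac{4\log(1/\pi_i)}{\gamma m}.$$

**Proof:** Put $\lambda=\gamma/2$. The loss of $f_i$ minus that of $h^\star$ on one example is a variable $\xi\in\{-1,0,1\}$. It has mean $e(f_i)$ and, by (1), second moment at most $e(f_i)/\gamma$. Hence $\mathbb Ee^{-\lambda\xi}\le1-\lambda e(f_i)/2$.

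If $\Delta_i$ is the sum of these variables over the sample, then $\mathbb E\sum_i\pi_ie^{\lambda(me(f_i)/2-\Delta_i)}\le1$. Keep only the term $\hat\imath$ and apply Jensen's inequality. This gives
$$\tfrac m2\,\mathbb E\,e(f_{\hat\imath})\le\mathbb E\big[\Delta_{\hat\imath}+\lambda^{-1}\log(1/\pi_{\hat\imath})\big]\le me(f_i)+\lambda^{-1}\log(1/\pi_i).\qquad\square$$

### C.3. Completing the Proof of Theorem 3

**Closures.** For a finite set $Z$, let $\mathrm{cl}(Z)$ be the pointwise minimum of the concepts of $\mathcal H_d$ that equal $1$ on $Z$. It is zero if there are none.

Suppose some concept equals $1$ on a nonempty $Z$, and consider the deepest block that $Z$ meets. The points of $Z$ in this block span a subspace of dimension at most $d$. Let $Z'$ be a nonempty spanning subset of these points, of size at most $d$. A concept that equals $1$ on $Z'$ equals $1$ on its span, and its values on the shallower blocks that meet $Z$ are determined. Thus the same concepts equal $1$ on $Z$ and on $Z'$. In particular, no set of $d+1$ points is shattered.

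Without noise, the learner maintains such a $Z'$ for the positive examples and outputs $\mathrm{cl}(Z')$. Among $n+1$ examples, only the at most $d$ chosen for $Z'$ can be misclassified when left out. So the expected error is at most $d/(n+1)$.

**The case $M\ge n^{1/d}$.** Store the first $M$ examples. As candidates, take the closures of all sets of at most $d$ points from the first half. By the previous paragraph, the best candidate has expected excess error at most $2d/M$. Lemma 11, with uniform weights on the second half, gives excess error $O(d\log(M)/M)$.

**The case $\log^3n\le M<n^{1/d}$.** Put
$$m=\big\lfloor(nM)^{1/(d+1)}/\log^2n\big\rfloor,\qquad k=\lfloor M/\log^2n\rfloor.$$
Call a classifier *good* if its excess error is at most $2d/m$. With probability at least $1/2$, the closure of the points labeled $1$ by $h^\star$ among $m$ random points is good. It is the closure of at most $d$ of them. By symmetry and a union bound, a group of $d$ random points has a subset with a good closure with probability at least $m^{-d}/2$.

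Use $\lceil2m^d\log n\rceil$ groups, each supplying $2^d$ candidates. With probability at least $1-1/n$, one candidate is good. Place the candidates at the leaves of a tree formed by grouping nodes $k$ at a time. Its depth is $D=O(\log n/\log\log n)$. Each internal node selects among the winners of its children by Lemma 11, with uniform weights and $m$ fresh examples.

Evaluate the tree depth first, reading each group when it is needed. For large $n$, this takes $O(dkD)\le M$ words, and the number of examples is
$$O\big(m^d\log n+m^{d+1}\log(n)/k+mD\big)=O(n/\log n)\le n.$$
Condition on all the groups, and apply Lemma 11 along the path from a good leaf to the root. The excess error is at most
$$2^D\cdot O(\log(n)/m)+1/n=n^{o(1)}(nM)^{-1/(d+1)}.\qquad\square$$

## D. Proof of the Universal Upper Bound (Theorem 4)

**Pattern avoidance.** We adapt the star game of Hanneke et al. (2024). In round $t$, the first player presents a labeled tuple $z$ of length $t+1$. The second player chooses an index $i$, and $z^{\oplus i}$ is recorded. The second player wins as soon as no concept agrees with the record. A winning strategy for the first player would give an infinite star tree. So, by the Gale–Stewart theorem, the second player has a winning strategy.

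By Bousquet et al. (2021, Theorem B.1), such a strategy can be chosen universally measurable when the first player's moves lie in Polish spaces, the second player's moves lie in countable sets, and the second player's winning set is finitely decidable and coanalytic. These conditions hold here, because agreement with some concept is an analytic condition.

At a given position of the game, the strategy is a rule $g$ that maps labeled $k$-tuples to indices. Call $z$ *forbidden* if $g(z^{\oplus i})=i$ for some $i$.

Given $b$ labeled examples, start the game and read the examples in consecutive tuples of the current length. When a tuple $z$ is forbidden, play $z^{\oplus i}$ for the least such $i$. This records $z$ and advances the game. When too few examples remain, return the current rule. Its arity is at most $b+1$.

Run this procedure on an infinite i.i.d. sequence labeled by $h^\star$. Almost surely all finite prefixes are realizable, so the game advances only finitely often. A rule whose forbidden tuples have positive probability is almost surely abandoned. Therefore, with probability tending to one as $b\to\infty$, the rule returned from $b$ examples forbids only a null set. Call such a rule *valid*.

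Let $H_g$ consist of the finitely supported partial concepts that contain no forbidden tuple of distinct points. If $g$ is valid, then $P$ is weakly $\beta$-bounded for $H_g$. The class $H_g$ never realizes all $k$ flips of a tuple $z$ of distinct points, because $z^{\oplus g(z)}$ is forbidden. By the pigeonhole principle, a union of $N$ such classes, with arities at most $b+1$, has star number at most $Nb$.

**The learner.** Let $n$ be large and $L=\lceil\log_2n\rceil$. Store $L$ batches from the start of the stream, where batch $i$ has size $b_i=\lceil\log_2(i+1)\rceil$. Let $H^{(i)}$ be the union of the classes $H_g$ obtained from all labelings of each of the first $i$ batches. This is a union of at most $4i^2$ classes, so its star number is at most $4i^3$.

On the next $\lfloor n/3\rfloor$ examples, run the learner of Theorem 2(1) in parallel for $H^{(1)},\dots,H^{(L)}$. For $H^{(i)}$, its parameter is $m=O(i^7)$. Select among the outputs by Lemma 11, with $\pi_i=2^{-i}$ and $\lfloor n/3\rfloor$ further examples. The total memory is $O(L^8\log^2n)=O(\log^{10}n)$.

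For the analysis, extend the batches to an infinite independent sequence. Let $I$ be the first batch whose labeling by $h^\star$ gives a valid rule. Since $b_i\to\infty$, we have $\mathbf P[I>i]\le C_P2^{-i}$ for a constant $C_P$. If $I\le L$, then $P$ is weakly $\beta$-bounded for $H^{(I)}$. Conditioning on the batches and applying Theorem 2(1) and Lemma 11 gives
$$\mathcal E(n,P)\le\frac{O(\mathbb E[I^7])}n+C_P2^{-L}=O(1/n),$$
where the last constant depends on $P$. $\square$
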